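# One Estimation for Nearly Exponentially Many High-Dimensional Markowitz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimizer exploits the errors in the estimated mean and covariance, so the return and risk it predicts differ from those it delivers. We show that, for a given family of optimizers, one correction of the inputs removes this difference. We assume that the returns of $p$ assets are an unknown affine function of independent components with bounded fourth moments. We first prove that, when the mean vector and the covariance matrix have norm at most one, the means and variances of $N$ adaptively chosen unit portfolios can all be reported within $\varepsilon$ from a sample of size $\varepsilon^{-4}\log N$ times a power of $\log(\min\{p,N\}/\varepsilon)$. The known bounds for general statistical queries require order $\sqrt N$ or $\sqrt p\log N$.

We then construct a decision-corrected estimator. Suppose that the components are i.i.d. and $p/n\to y\in(0,1)$. The mean and the nonsingular covariance are arbitrary. Given $N$ Markowitz problems with star-shaped constraints and $\log N=o(n/\log^8 n)$, a single estimated mean and covariance make every plug-in solution predict its true return and risk asymptotically. Each solution also does asymptotically as well as any specified competitor trained on all but $o(n)$ observations. For general portfolio rules, we prove that order $\log N$ observations are necessary, and that an estimator constructed without seeing the rules needs order $p$.

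**Keywords:** Markowitz mean-variance optimization, Optimal Portfolio Allocation, Over-Prediction, Adaptive Data Analysis, Fourth Moments.

**JEL Classification:** G11; C13

## 1 Introduction

This paper asks whether the inputs of the mean-variance (MV) optimization can be corrected once, so that the ordinary plug-in method becomes reliable for many investors with different constraints. We begin with the earlier work.

The procedure of Markowitz (1952) favors the assets whose estimation errors look most attractive, a point stressed by Michaud (1989). Bai, Liu, and Wong (2009) and El Karoui (2010) quantify the effect when the dimension $p$ is proportional to the sample size $n$. Bai, Li, and Wong (2013) identify four defects of the available estimators: over-prediction of the return, under-prediction of the return, poor allocation, and excessive risk. They seek one estimator free of all four, under fourth moments alone. Their proposal replaces the sample eigenvalues by estimates of the population eigenvalues, and they support their conjectures on its return and risk by simulation.

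Other studies treat particular problems. Ledoit and Wolf (2017) optimize the eigenvalue correction for a portfolio loss. Fan, Zhang, and Yu (2012) control the risk error under gross-exposure constraints, and Ao, Li, and Zheng (2019) approach efficiency under sparsity. Hong, Li, and Pan (2026) estimate the unconstrained optimal Sharpe ratio when $p>n$. These results do not provide a common input for optimizers with arbitrary constraints.

A natural approach is to run the optimizers, check their predictions on reserved data, correct the inputs, and repeat. However, each new portfolio then depends on the reserved data, and the checks suffer from backtest overfitting (Bailey et al., 2014). This is the problem of adaptive data analysis (Dwork et al., 2015). For $N$ adaptive statistical queries on a domain $\mathcal X$, Bassily et al. (2016) show that a sample size of order $\sqrt N$ or $\sqrt{\log|\mathcal X|}\log N$ suffices, up to logarithms and powers of the accuracy. The square roots are unavoidable in general (Hardt and Ullman, 2014; Steinke and Ullman, 2015). For $p$ assets, $\log|\mathcal X|$ is at least of order $p$. Nikolov and Tang (2026) replace $\sqrt N$ by a factorization norm, which is still of order $\sqrt p$ for the $p$ individual variances. Huh (2026) obtains logarithmic bounds for distributions that are dense with respect to a known reference. An unknown $p\times p$ covariance matrix does not provide such a reference.

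In this paper we remove the square root for portfolio means and variances. The model is that of Bai, Li, and Wong (2013): an unknown linear mixture of independent components with fourth moments. For a bounded mean and covariance, Theorem 3.1 gives a sample size that is polylogarithmic in $N$ whatever the dimension. Theorems 4.1 and 4.2 use it to build one estimator for a given family of optimizers. Theorem 5.1 shows that the sample size for general portfolio rules is optimal up to a power of $\log p$ at fixed accuracy. It also shows that no estimator which ignores the optimizers has the same property when $p$ is proportional to $n$.

Several ingredients are borrowed. Noisy threshold tests and the correction of a hypothesis after a failed test come from Dwork et al. (2009) and Hardt and Rothblum (2010). Kaplan, Mansour, and Stemmer (2021) charge failed tests to individual observations, whereas we charge them to directions. A hierarchy of sample blocks in which corrections become rarer is used by Gribelyuk et al. (2026). Divergence bounds for overfitting appear in Bassily et al. (2016) and Feldman and Steinke (2018), and we use a form of the covariance identity of Chatterjee (2008). Calibration against downstream decisions, and its use for beating competitors, follow Hébert-Johnson et al. (2018), Zhao et al. (2021), and Gopalan et al. (2022). To our knowledge, the control of directions in Theorem 3.2 and the fourth-moment inequality in Theorem 3.3 are new.

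Section 2 states the problem and Section 3 develops the backtesting theory. Section 4 constructs the estimator, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Markowitz's Mean-Variance Principle for Many Investors

Results quoted from the literature are labelled *Propositions*, and results proved here are labelled *Theorems*. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants.

**Assumption 2.1.** *The returns $\mathbf x_1,\dots,\mathbf x_n$ are independent copies of $\mathbf x=\mu+A\mathbf y$, where $A$ is a $p\times d$ matrix and $\Sigma=AA^T$. The entries of $\mathbf y$ are independent, with mean zero, variance one, and fourth moments at most $\nu$, where $\nu\ge3$.*

The vector $\mu$, the matrix $A$, and the laws of the entries are unknown. The finite-sample results use the following normalization, which Section 4.2 removes when $p/n\to y\in(0,1)$.

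**Assumption 2.2.** *$|\mu|\le1$ and $\|\Sigma\|\le1$.*

Investor $j$, for $j=1,\dots,N$, wishes to find

$$R_j=\max\{\mathbf c^T\mu:\ \mathbf c\in\mathcal K_j,\ \mathbf c^T\Sigma\mathbf c\le\sigma_j^2\}.\tag{2.1}$$

The set $\mathcal K_j$ is nonempty, closed, and **star-shaped**, meaning that $t\mathcal K_j\subset\mathcal K_j$ for $0\le t\le1$. This covers the budget constraint $\mathbf c^T\mathbf 1\le1$, bans on short sales, exposure limits, and cardinality constraints. Given $(\hat\mu,\hat\Sigma)$, the investor solves (2.1) with these inputs. She obtains an allocation $\hat{\mathbf c}_j$ and predicts the return $\hat R_j=\hat{\mathbf c}_j^T\hat\mu$.

In high dimension, no allocation can be expected to earn $R_j$. For example, take normal returns with $\Sigma=I$, let $\mathcal K_j=\mathbb R^p$ and $\sigma_j=1$, and draw $\mu$ from $N(0,I/p)$. Then $R_j\to1$. The posterior mean of $\mu$ has expected squared length $n/(n+p)$, so a feasible allocation earns at most $\sqrt{n/(n+p)}$ on average.

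We therefore read the four defects as follows. The predicted return should neither exceed nor fall short of the true return $\hat{\mathbf c}_j^T\mu$. The predicted risk should equal the true risk. Finally, the allocation should be as good as those offered by competing methods.

## 3 Large Dimensional Adaptive Backtesting Theory

**Definition 3.1.** ***(Adaptive backtest)*** *An analyst submits unit vectors $\mathbf c_1,\dots,\mathbf c_N$ one at a time. After each submission, a procedure holding the sample reports estimates of $\mathbf c_t^T\mu$ and $\mathbf c_t^T\Sigma\mathbf c_t$. The analyst may know the distribution of the returns, may randomize, and sees all earlier reports, but has no other access to the sample.*

Our main result is the following theorem.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $0<\varepsilon,\beta\le1/2$. There is a randomized procedure, depending only on $n,p,N,\nu,\varepsilon,\beta$, with the following property. If*

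$$n\ge C\nu^2\varepsilon^{-4}\log^8\!\Big(\frac{\min\{p,N\}}{\varepsilon\beta}\Big)\log\frac{N}{\varepsilon\beta},\tag{3.1}$$

*then, for every analyst, all reports are within $\varepsilon$ of the true values with probability at least $1-\beta$.*

The procedure uses polynomially many elementary operations and symmetric eigendecompositions. We describe it next.

### 3.1 Noisy Tests

Put $\mathbf z=(1,\mathbf x^T)^T/\sqrt3=\mathbf z_0+Q\mathbf y$. Then

$$\Gamma=\mathbb E\mathbf z\mathbf z^T=\mathbf z_0\mathbf z_0^T+QQ^T\preceq I.$$

For a unit vector $\mathbf c$, let $\mathbf w_\pm=(1,\pm\mathbf c^T)^T/\sqrt2$ and $\rho_\pm=\mathbf w_\pm^T\Gamma\mathbf w_\pm$. We have

$$\mathbf c^T\mu=\tfrac32(\rho_+-\rho_-),\qquad \mathbf c^T\Sigma\mathbf c=3(\rho_++\rho_-)-1-(\mathbf c^T\mu)^2.$$

We clip the estimate of $\mathbf c^T\mu$ to $[-1,1]$. It is then enough to estimate $\mathbf w^T\Gamma\mathbf w$ within $\varepsilon/12$ for $2N$ adaptively chosen unit vectors $\mathbf w$. These span at most $r=\min\{p+1,2N\}$ dimensions.

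With large absolute constants $C_1$ and $C_2$, set

$$L=\Big\lceil C_1\log\frac r{\varepsilon\beta}\Big\rceil,\qquad \alpha=\frac{\varepsilon}{216L^{3/2}},\qquad \lambda=\frac{C_2}{\alpha}\log\frac N{\varepsilon\beta},$$

$$M^2=\frac{2\nu}\alpha,\qquad K_0=\frac5{\alpha^2},\qquad K=L^2(K_0+2).$$

Divide the sample into batches $0,1,\dots,L$, each of size $m=\lfloor n/(L+1)\rfloor$. For $|\mathbf u|,|\mathbf v|\le1$, define

$$f_{\mathbf u,\mathbf v}(\mathbf z)=M^2\sin\frac{\mathbf u^T\mathbf z}M\,\sin\frac{\mathbf v^T\mathbf z}M,\qquad G_{\mathbf u,\mathbf v}=\mathbf u\mathbf u^T+\mathbf v\mathbf v^T.$$

Let $\bar f^{(k)}_{\mathbf u,\mathbf v}$ be the average of $f_{\mathbf u,\mathbf v}$ over batch $k$. Let $e_k(\mathbf u,\mathbf v)$ be this average minus its population value.

A **test** of $(\mathbf u,\mathbf v)$ on batch $k$ with threshold $\tau$ raises an **alarm** if

$$\bar f^{(k)}_{\mathbf u,\mathbf v}+\zeta/\lambda>\tau,$$

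where $\zeta$ is a fresh standard logistic variable. The procedure uses the data only through the outcomes of such tests.

### 3.2 The Backtesting Procedure

The procedure keeps mutually orthogonal subspaces $F_0,\dots,F_L$, called **levels**, with projections $P_l$. It also keeps matrices $H_l$ and $U_l$ whose ranges lie in $F_l$. The matrix $H_l$ is the current guess for $P_l\Gamma$, and the **load** $U_l$ records the directions involved in alarms. Initially all of these are zero. A submitted vector $\mathbf w$ is handled as follows.

**Step 1:** Adjoin to $F_0$ the component of $\mathbf w$ orthogonal to all levels, if it is nonzero.

**Step 2:** Put $\mathbf w_l=P_l\mathbf w$. For each $l$ with $\mathbf w_l\ne0$, put

$$\mathbf u_l=\mathbf w_l/|\mathbf w_l|,\qquad \mathbf v_l=\mathbf w_0+\dots+\mathbf w_{l-1}+\mathbf w_l/2.$$

For each such $l$ and each $\mathbf u=\pm\mathbf u_l$, test $(\mathbf u,\mathbf v_l)$ on batches $k=l,l+1,\dots,L$, in this order, with threshold $\mathbf u^TH_l\mathbf v_l+3(k+1)\alpha$. At the first alarm, go to Step 4.

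**Step 3:** If there is no alarm, report $2\sum_l|\mathbf w_l|\,\mathbf u_l^TH_l\mathbf v_l$ and wait for the next vector.

**Step 4:** Suppose that the alarm comes from $(\mathbf u,\mathbf v)$, level $l$, and batch $k$. If $k=l$, add $\alpha\mathbf u\mathbf v^T$ to $H_l$. In every case, add $P_jG_{\mathbf u,\mathbf v}P_j$ to $U_j$ for every $j$.

**Step 5:** While some $U_j$ has a unit eigenvector $\mathbf e$ with eigenvalue at least $K_0$, multiply $U_j$ and $H_j$ on the left by $I-\mathbf e\mathbf e^T$, and move the direction $\mathbf e$ from $F_j$ to $F_{j+1}$.

**Step 6:** If $k=L$ or $F_L\ne\{0\}$, abort and report zero from now on. Otherwise return to Step 2.

The report in Step 3 is based on the identity

$$\mathbf w^T\Gamma\mathbf w=2\sum_l|\mathbf w_l|\,\mathbf u_l^T\Gamma\mathbf v_l.\tag{3.2}$$

The analyst may well overfit the early batches. The later batches detect this, and the affected directions move to levels that no longer use the early batches.

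### 3.3 The Behavior of the Alarms

Let $J_k$ be the number of alarms on batch $k$, and let $D_l$ be the number of directions that ever enter $F_l$. The first property is deterministic.

**Theorem 3.2.** *Whatever the outcomes of the tests,*

a. *the sum of $G_{\mathbf u,\mathbf v}$ over all alarms has spectral norm at most $K$;*

b. *there are at most $Lr(K_0+2)$ alarms; and*

c. *$K_0\sum_{j>l}D_j\le2\sum_{k\ge l}J_k$ for $0\le l<L$.*

The second property bounds the overfitting of a batch by a small multiple of its number of alarms. The bound does not involve the dimension.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. Let batch $k$ be accessed through a bounded number of tests. Each test is chosen from the earlier outcomes and from outside randomness, which is independent of the batch and its logistic variables. Let $\mathcal D$ be a list of pairs $(\mathbf u,\mathbf v)$, of bounded length, chosen in the same way after the last test. Suppose that all vectors have norm at most one and $\|\sum_{\mathcal D}G_{\mathbf u,\mathbf v}\|\le K$. If $\gamma=\lambda M^2/m$ satisfies $\gamma\sqrt{\nu K}\le1/4$, then*

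$$\mathbb E\sum_{(\mathbf u,\mathbf v)\in\mathcal D}e_k(\mathbf u,\mathbf v)\le24\gamma\sqrt{\nu K}\,\big(\mathbb E|\mathcal D|+\mathbb EJ_k\big).\tag{3.3}$$

Together, these theorems imply that $\sum_{k\ge l}\mathbb EJ_k$ is at least halved when $l$ increases by one, up to a negligible error. With high probability the last batch raises no alarm, and it then certifies every report.

## 4 Markowitz Mean-Variance Optimization Estimation

### 4.1 Decision-Corrected Estimators

Let $\Theta$ be a known closed convex subset of $\{(\mathbf m,V):|\mathbf m|\le1,\ 0\preceq V\preceq I\}$ that contains $\theta=(\mu,\Sigma)$. We use the norm $\|(\mathbf m,V)\|_\Theta^2=|\mathbf m|^2+\|V\|_F^2$. A **portfolio rule** is any Borel map from $\Theta$ to $\mathbb R^p$. It need not be continuous or come from a convex problem.

Given rules $\mathbf c_1(\cdot),\dots,\mathbf c_N(\cdot)$, choose an initial value $\theta_0\in\Theta$ independent of the sample. For example, $\theta_0$ may be obtained by projecting a spectral-corrected estimate from other data onto $\Theta$. Put $\delta=\varepsilon/3$ and proceed as follows.

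**Step 1:** Evaluate the rules at the current $(\hat\mu,\hat\Sigma)$. Normalize each nonzero portfolio and submit it to the procedure of Theorem 3.1, run with accuracy $\delta$.

**Step 2:** If all reports are within $2\delta$ of the predictions $\mathbf c^T\hat\mu$ and $\mathbf c^T\hat\Sigma\mathbf c$, stop.

**Step 3:** Otherwise choose one discrepancy larger than $2\delta$. Add $\pm\delta\mathbf c$ to $\hat\mu$, or $\pm\delta\mathbf c\mathbf c^T$ to $\hat\Sigma$, in the direction of the report. Project onto $\Theta$ and return to Step 1.

We allow at most $1+\lfloor(p+4)/\delta^2\rfloor$ executions of Step 1. The result $\hat\theta=(\hat\mu,\hat\Sigma)$ is the **decision-corrected estimator**.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $0<\varepsilon,\beta\le1/2$, and*

$$n\ge C\nu^2\varepsilon^{-4}\log^8\!\Big(\frac p{\varepsilon\beta}\Big)\log\frac{Np}{\varepsilon\beta}.$$

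*With probability at least $1-\beta$, every portfolio $\hat{\mathbf c}_j=\mathbf c_j(\hat\theta)$ satisfies*

$$|\hat{\mathbf c}_j^T(\hat\mu-\mu)|\le\varepsilon|\hat{\mathbf c}_j|,\qquad |\hat{\mathbf c}_j^T(\hat\Sigma-\Sigma)\hat{\mathbf c}_j|\le\varepsilon|\hat{\mathbf c}_j|^2,\tag{4.1}$$

*and $\|\hat\theta-\theta\|_\Theta\le\|\theta_0-\theta\|_\Theta$.*

The portfolios in (4.1) are computed from $\hat\theta$ itself. Thus the estimator is accurate in the directions that the optimizers select after seeing it, although it need not be consistent in spectral norm.

### 4.2 The Limiting Behavior of the Return, Risk, and Allocation

To remove Assumption 2.2 we use the following result.

**Proposition 4.1.** *[Yin, Bai, and Krishnaiah (1988); Xiao and Zhou (2010)] Suppose that the entries of the $p$-vectors $\mathbf y_1,\dots,\mathbf y_n$ are i.i.d. from a fixed law with mean zero, variance one, and finite fourth moment, and that $p/n\to y\in(0,1)$. The largest eigenvalue of $n^{-1}\sum_k\mathbf y_k\mathbf y_k^T$ converges in probability to $(1+\sqrt y)^2$. The smallest eigenvalue of $n^{-1}\sum_k(\mathbf y_k-\bar{\mathbf y})(\mathbf y_k-\bar{\mathbf y})^T$ converges in probability to $(1-\sqrt y)^2$.*

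Put

$$\delta_n=n^{-1}\log^8(np)\log(Nnp),\qquad \varepsilon_n=\delta_n^{1/10},\qquad n_1=\lceil n\delta_n^{1/5}\rceil.$$

For each problem (2.1), let $\mathbf b_j\in\mathcal K_j$ be a competing allocation computed by any method from the first $n-n_1$ observations. A problem may be listed repeatedly to allow several competitors. Let $\mathbf b_j^\circ=t_j\mathbf b_j$, where $t_j$ is the largest number in $[0,1]$ for which the true risk is at most $\sigma_j^2$.

**Theorem 4.2.** *Let $\mathbf x_k=\mu+\Sigma^{1/2}\mathbf y_k$, where the entries are i.i.d. from a fixed law with mean zero, variance one, and finite fourth moment. Suppose that $\delta_n\to0$ and that one of the following holds:*

*(A) $p/n\to y\in(0,1)$, with $\mu$ and $\Sigma\succ0$ arbitrary;*

*(B) $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $|\mu|^2\le\kappa$ for a known constant $\kappa$.*

*Then there is one estimator $(\hat\mu,\hat\Sigma)$, constructed from the sample, the problems, and the competitors, such that with probability tending to one the plug-in solutions satisfy, for all $j\le N$,*

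a. *$|\hat R_j-\hat{\mathbf c}_j^T\mu|\le\varepsilon_n\sigma_j$;*

b. *$|\hat{\mathbf c}_j^T\Sigma\hat{\mathbf c}_j-\hat{\mathbf c}_j^T\hat\Sigma\hat{\mathbf c}_j|\le\varepsilon_n\hat{\mathbf c}_j^T\hat\Sigma\hat{\mathbf c}_j\le\varepsilon_n\sigma_j^2$; and*

c. *$\hat{\mathbf c}_j^T\mu\ge(1-\varepsilon_n)(\mathbf b_j^\circ)^T\mu-2\varepsilon_n\sigma_j$.*

Part (a) removes over-prediction and under-prediction, part (b) removes the risk problem, and part (c) addresses the allocation. The competitors may include the plug-in, bootstrap-corrected, spectral-corrected, nonlinear shrinkage, and sparse allocations, whenever these lie in $\mathcal K_j$. They lose only $n_1=o(n)$ observations.

In case (A), the condition $\delta_n\to0$ means $\log N=o(n/\log^8n)$. For example, one estimator serves all investors who start from a common problem and each exclude at most $k$ assets, where $k=o(n/\log^9n)$. In case (B), $p$ may be much larger than $n$.

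## 5 Optimality Study

We now show that the number of rules cannot be much larger, and that the estimator must depend on them.

**Theorem 5.1.** *Let $0<\varepsilon\le1/12$, and consider normal returns with $\mu=0$ and $I/2\preceq\Sigma\preceq I$. Say that an estimator succeeds for a family of rules if, for every such $\Sigma$, the risk bound in (4.1) holds for the whole family with probability at least $3/4$.*

a. *If $4\le N\le e^{p/64}$, there are $N$ constant rules for which success requires $n\ge(\log N)/(144\varepsilon^2)$.*

b. *If $p\ge89$ and the same estimator succeeds for every family of two rules, then $n\ge p/(C\varepsilon^2)$.*

For fixed $\varepsilon$, $\beta$, and $\nu$, part (a) matches Theorem 4.1 up to a power of $\log p$ when $4\le N\le e^{p/64}$. Part (b) applies to the spectral-corrected estimator, to nonlinear shrinkage, and to every other estimator that is fixed in advance. When $p/n\to y>0$, none of them satisfies (4.1) for all pairs of rules with $\varepsilon\to0$.

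## 6 Conclusions

Under independent components with fourth moments, and with bounded mean and covariance, adaptive backtesting of portfolio means and variances needs only polylogarithmically many observations. As a consequence, when $p/n\to y\in(0,1)$, one corrected mean and covariance serve nearly exponentially many constrained Markowitz problems. The plug-in solutions predict their own return and risk and match the specified competitors.

The results have limitations. The optimizers must be available when the estimator is built, and the computation grows with their number. We do not claim that the theoretical optimal return is attained, which is impossible in general. The constants are large, the powers $\varepsilon^{-4}$ and $\log^8p$ are not shown to be sharp, and we report no simulation. Further research could determine whether $\log N=o(n)$ is the exact threshold, and how far the independence of the components can be weakened.

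## Appendix: Proofs

### A.1 Properties of the Test Function

Write $f=f_{\mathbf u,\mathbf v}$ and $G=G_{\mathbf u,\mathbf v}$. Direct differentiation gives, for every vector $\mathbf h$,

$$|f|\le M^2,\qquad |\mathbf h^T\nabla f|\le M\sqrt{\mathbf h^TG\mathbf h},\qquad |\mathbf h^T\nabla^2f\,\mathbf h|\le\mathbf h^TG\mathbf h.\tag{A.1}$$

The last bound uses $|\sin a\sin b|+|\cos a\cos b|\le1$. Also, $f_{-\mathbf u,\mathbf v}=-f_{\mathbf u,\mathbf v}$.

Independence gives $\mathbb E(\mathbf a^T\mathbf y)^4\le\nu|\mathbf a|^4$. Since $\Gamma\preceq I$, Minkowski's inequality yields $\mathbb E(\mathbf u^T\mathbf z)^4\le4\nu$. From $|\sin t-t|\le|t|^3/6$ we obtain

$$|\mathbb Ef-\mathbf u^T\Gamma\mathbf v|\le\frac{\mathbb E(\mathbf u^T\mathbf z)^4+\mathbb E(\mathbf v^T\mathbf z)^4}{6M^2}\le\alpha.\tag{A.2}$$

### A.2 Proof of Theorem 3.2

Let $\bar U_j$ be the sum of all matrices ever added to $U_j$. It equals the final $U_j$ plus the eigencomponents removed in Step 5. A removed direction remains in $\bigoplus_{l>j}F_l$ forever. Hence the removed directions are orthogonal to each other and to the range of the final $U_j$. Each addition has norm at most two, so all the eigenvalues involved are at most $K_0+2$. Therefore

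$$\|\bar U_j\|\le K_0+2,\qquad \operatorname{tr}\bar U_j\le r(K_0+2).$$

At an alarm, $\mathbf u$ and $\mathbf v$ lie in $F_0\oplus\dots\oplus F_{L-1}$. The Cauchy–Schwarz inequality gives $G_{\mathbf u,\mathbf v}\preceq L\sum_{j<L}P_jG_{\mathbf u,\mathbf v}P_j$, with the projections current at that time. Summing over the alarms proves (a).

Each alarm adds a total trace $|\mathbf u|^2+|\mathbf v|^2\in[1,2]$ to the loads. This proves (b).

An alarm on batch $k$ adds load only to levels $j\le k$. Each direction entering $F_{j+1}$ removes at least $K_0$ from the trace of $U_j$. Summing over $j\ge l$ proves (c). ∎

### A.3 Proof of Theorem 3.3

Fix one observation $\mathbf z_0+Q\mathbf y$ of the batch. Condition on the other observations and on the outside randomness. The sequence of outcomes $\omega=(\omega_t)$, with $\omega_t=1$ for an alarm, takes finitely many values and determines the tests and $\mathcal D$. Let $\ell_\omega(\mathbf y)$ be its probability given $\mathbf y$, and put

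$$\Phi_\omega(\mathbf y)=\sum_{\mathcal D(\omega)}f_{\mathbf u,\mathbf v}(\mathbf z_0+Q\mathbf y).$$

The left side of (3.3) is the average, over the $m$ observations, of the expectation of $\sum_\omega\operatorname{Cov}(\ell_\omega,\Phi_\omega)$. The right side is linear in the expectations. It therefore suffices to bound this sum of covariances, with all expectations below taken conditionally.

For a coordinate $j$, write $\xi=y_j$, let $\xi'$ be an independent copy, and put $\Delta=\xi-\xi'$. A prime on a function means that $\xi$ is replaced by $\xi'$. Let $\mathbf q_j$ be the $j$th column of $Q$, and define

$$h_j^2=\sum_\omega\Big(\sqrt{\ell_\omega}-\sqrt{\ell_\omega'}\Big)^2,\qquad \mathcal H=\sum_j\mathbb E\Delta^2h_j^2.$$

**The information revealed by the tests.** Test $t$ raises an alarm with probability $\pi_t=e^{a_t}/(1+e^{a_t})$, where $a_t=\lambda(\bar f_t-\tau_t)$. Let $G_t$ be the matrix of its pair and put $g_{tj}=\mathbf q_j^TG_t\mathbf q_j$. Then $\sum_jg_{tj}\le2$, because $\|Q\|\le1$. By (A.1),

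$$|a_t-a_t'|\le\min\big\{2\gamma,\ \gamma|\Delta|\sqrt{g_{tj}}/M\big\},\qquad 2\gamma\le\tfrac12.$$

The Kullback–Leibler divergence between the two Bernoulli laws is the second-order Taylor remainder of $\log(1+e^a)$. Between $a_t$ and $a_t'$, the second derivative is at most $e^{1/2}\pi_t$. Hence this divergence is at most $\pi_t(a_t-a_t')^2$.

The quantity $h_j^2$ is at most the divergence between $(\ell_\omega)$ and $(\ell'_\omega)$, taken in either order. Since $g_{tj}$ is determined before test $t$, the chain rule gives

$$h_j^2\le\frac{\gamma^2\Delta^2}{M^2}\min\{\Xi_j,\Xi_j'\},\qquad \Xi_j=\sum_\omega\ell_\omega\sum_t\omega_tg_{tj}.$$

Now

$$\Delta^4\min\{\Xi_j,\Xi_j'\}\le8\big(\xi^4\Xi_j'+\xi'^4\Xi_j\big).$$

Here $\xi$ is independent of $\Xi_j'$, and $\xi'$ is independent of $\Xi_j$. As $\sum_j\mathbb E\Xi_j\le2\mathbb EJ_k$, we conclude that

$$\mathcal H\le32\nu\gamma^2M^{-2}\,\mathbb EJ_k.\tag{A.3}$$

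**A covariance identity.** For $0\le s\le1$, obtain $\mathbf y^s$ from $\mathbf y$ by resampling each coordinate independently with probability $s$. The function $s\mapsto\mathbb E\ell_\omega(\mathbf y)\Phi_\omega(\mathbf y^s)$ is a polynomial. Differentiating it and symmetrizing in $\xi,\xi'$ gives

$$\operatorname{Cov}(\ell_\omega,\Phi_\omega)=\frac12\int_0^1\sum_j\mathbb E\big[(\ell_\omega-\ell_\omega')(\Phi_\omega-\Phi_\omega')\big]\,ds.$$

In the $j$th term, $\ell_\omega$ is evaluated at $(\mathbf y_{-j},\xi)$ and $\Phi_\omega$ at $(\mathbf y^s_{-j},\xi)$.

Put $\Lambda_j(\omega)=\sum_{\mathcal D(\omega)}\mathbf q_j^TG_{\mathbf u,\mathbf v}\mathbf q_j$. By (A.1) and the assumption on $\mathcal D$,

$$|\nabla\Phi_\omega|^2\le M^2K|\mathcal D|,\qquad |\partial_j^2\Phi_\omega|\le\Lambda_j\le K,\qquad \sum_j\Lambda_j\le2|\mathcal D|.$$

Symmetry in $\xi,\xi'$ and Taylor's theorem now give

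$$\sum_\omega\operatorname{Cov}(\ell_\omega,\Phi_\omega)\le\int_0^1\sum_j\mathbb E\sum_\omega(\ell_\omega-\ell_\omega')_+\Big(|\Delta|\,|\partial_j\Phi_\omega|+\tfrac12\Delta^2\Lambda_j\Big)\,ds.\tag{A.4}$$

**The first term.** The point $(\mathbf y^s_{-j},\xi)$ is $\mathbf y^s$ conditioned on the event that coordinate $j$ is not resampled. This event has probability $1-s$. Thus

$$\sum_j\mathbb E\sum_\omega\ell_\omega(\partial_j\Phi_\omega)^2\le\frac1{1-s}\,\mathbb E\sum_\omega\ell_\omega(\mathbf y)|\nabla\Phi_\omega(\mathbf y^s)|^2\le\frac{M^2K\,\mathbb E|\mathcal D|}{1-s}.$$

Use $(\ell-\ell')_+\le2\sqrt\ell\,|\sqrt\ell-\sqrt{\ell'}|$, the Cauchy–Schwarz inequality, and $\int_0^1(1-s)^{-1/2}ds=2$. The first term in (A.4) is then at most

$$4M\sqrt{K\mathcal H\,\mathbb E|\mathcal D|}.$$

**The second term.** We use

$$(\ell-\ell')_+\le(\sqrt\ell-\sqrt{\ell'})^2+2\sqrt{\min\{\ell,\ell'\}}\;|\sqrt\ell-\sqrt{\ell'}|.$$

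The first summand contributes at most $K\mathcal H/2$. For the other, note that $\Delta^2\min\{\ell,\ell'\}\le2\xi^2\ell'+2\xi'^2\ell$. Independence gives

$$\sum_j\mathbb E\,\Delta^2\sum_\omega\min\{\ell_\omega,\ell_\omega'\}\Lambda_j^2\le4K\sum_j\mathbb E\sum_\omega\ell_\omega\Lambda_j\le8K\,\mathbb E|\mathcal D|.$$

By the Cauchy–Schwarz inequality, this summand contributes at most $\sqrt{8K\mathcal H\,\mathbb E|\mathcal D|}$.

Since $M\ge1$, the right side of (A.4) is at most $7M\sqrt{K\mathcal H\,\mathbb E|\mathcal D|}+K\mathcal H/2$. By (A.3), this is at most

$$40\gamma\sqrt{\nu K}\sqrt{\mathbb E|\mathcal D|\,\mathbb EJ_k}+16\nu K\gamma^2\,\mathbb EJ_k.$$

The inequalities $2\sqrt{ab}\le a+b$ and $\gamma\sqrt{\nu K}\le1/4$ give (3.3). ∎

### A.4 Proof of Theorem 3.1

Each execution of Step 2 ends in a report or an alarm. By Theorem 3.2(b), each batch is tested at most

$$T=2L\{2N+Lr(K_0+2)\}$$

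times, and $\log T\le C\log(N/\varepsilon\beta)$. Draw $T$ logistic variables for each batch in advance. Let $Z$ be the sum of $(|\zeta|/\lambda-\alpha)_+$ over all of them. Since $\Pr(|\zeta|>t)\le2e^{-t}$,

$$\mathbb EZ\le2(L+1)Te^{-\lambda\alpha}/\lambda.$$

Condition (3.1) makes $m$ at least a large constant times $\nu^2L\alpha^{-4}\log(N/\varepsilon\beta)$. Because $\sqrt K\le\sqrt7L/\alpha$, we may therefore assume that

$$24\gamma\sqrt{\nu K}\le\alpha/100.\tag{A.5}$$

Theorem 3.3 applies to each batch. The outside randomness consists of the other batches, their logistic variables, and the randomness of the analyst. By Theorem 3.2(a), we may take for $\mathcal D$ any list of alarmed pairs selected from the outcomes, with either sign of $\mathbf u$.

Write $J_k=J_k'+J_k''$, where $J_k'$ counts the alarms with $k=l$ and $J_k''$ counts those with $k>l$.

**Alarms with $k=l$.** Consider $\Psi_k=\|H_k-P_k\Gamma\|_F^2$, which is initially zero. When a direction $\mathbf e$ enters $F_k$, it increases by $|\Gamma\mathbf e|^2\le1$. When a direction leaves, $H_k-P_k\Gamma$ is multiplied by a projection, so $\Psi_k$ does not increase.

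At an alarm with $k=l$, the threshold and (A.2) give

$$\mathbf u^T(\Gamma-H_k)\mathbf v\ge\alpha-e_k(\mathbf u,\mathbf v)-(|\zeta|/\lambda-\alpha)_+.$$

The update changes $\Psi_k$ by $-2\alpha\,\mathbf u^T(\Gamma-H_k)\mathbf v+\alpha^2|\mathbf v|^2$. Since $\Psi_k$ is nonnegative,

$$\alpha^2J_k'\le D_k+2\alpha\Big(\sum e_k(\mathbf u,\mathbf v)+Z\Big),$$

where the sum runs over these alarms. By (3.3) and (A.5),

$$\mathbb EJ_k'\le\alpha^{-2}\mathbb ED_k+0.04\,\mathbb EJ_k+2\,\mathbb EZ/\alpha.\tag{A.6}$$

**Alarms with $k>l$.** The same pair has just passed a test on batch $k-1$, with a threshold smaller by $3\alpha$. Subtracting the two inequalities and summing over these alarms gives

$$\alpha J_k''\le\sum e_k(\mathbf u,\mathbf v)+\sum e_{k-1}(-\mathbf u,\mathbf v)+Z.$$

Applying (3.3) to both batches,

$$\mathbb EJ_k''\le0.03\,\mathbb EJ_k+0.01\,\mathbb EJ_{k-1}+\mathbb EZ/\alpha.\tag{A.7}$$

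**The probability of aborting.** Put $W_l=\sum_{k\ge l}\mathbb EJ_k$ and $\varrho=3(L+1)\mathbb EZ/\alpha$. For $1\le l\le L$, Theorem 3.2(c) gives $\alpha^{-2}\sum_{k\ge l}\mathbb ED_k\le0.4W_{l-1}$. Adding (A.6) and (A.7) over $k\ge l$ yields

$$0.93W_l\le0.41W_{l-1}+\varrho,\qquad\text{so that}\qquad W_l\le\tfrac12W_{l-1}+2\varrho.$$

Aborting requires an alarm on batch $L-1$ or $L$. By Markov's inequality and Theorem 3.2(b), its probability is at most

$$W_{L-1}\le2^{1-L}Lr(K_0+2)+4\varrho.$$

The right side is at most $\beta/2$ when $C_1$, and then $C_2$, are large enough.

**The accuracy of the reports.** Consider the modified run in which every test on batch $L$ is declared to raise no alarm. Its tests are independent of batch $L$, and it agrees with the actual run until the latter aborts. By Hoeffding's inequality, all of its tests on batch $L$ satisfy $|e_L|\le\alpha$ and $|\zeta|\le\lambda\alpha$, except with probability at most

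$$2T\exp\{-m\alpha^2/(2M^4)\}+2Te^{-\lambda\alpha}\le\beta/2.$$

Suppose that this event holds and the procedure does not abort. Before each report, both signs of every $\mathbf u_l$ passed the test on batch $L$. By (A.2),

$$|\mathbf u_l^T(\Gamma-H_l)\mathbf v_l|\le3(L+2)\alpha\le9L\alpha.$$

Since $\sum_l|\mathbf w_l|\le\sqrt L$, identity (3.2) bounds the error of the report by $18L^{3/2}\alpha=\varepsilon/12$. The reduction in Section 3.1 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Condition on $\theta_0$. The construction acts as an analyst who submits at most $N\{1+\lfloor(p+4)/\delta^2\rfloor\}$ portfolios. By Theorem 3.1, all reports are within $\delta$ with probability at least $1-\beta$.

On this event, a discrepancy larger than $2\delta$ implies a true error larger than $\delta$, with the same sign. We have $|\mathbf c|=\|\mathbf c\mathbf c^T\|_F=1$. Hence the update decreases $\|\hat\theta-\theta\|_\Theta^2$ by at least $\delta^2$, and the projection does not increase it.

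Initially this quantity is at most $p+4$. The construction therefore stops in Step 2 within the allowed number of executions. At that time every true error is at most $3\delta=\varepsilon$, which is (4.1). ∎

### A.6 Proof of Theorem 4.2

We first construct $(\mu_0,\Sigma_0)$ from the first $n-n_1$ observations such that, with probability tending to one,

$$\kappa_0^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0,\qquad (\mu-\mu_0)^T\Sigma_0^{-1}(\mu-\mu_0)\le1,\tag{A.8}$$

where $\kappa_0$ is a constant. In case (B), take $\mu_0=0$, $\Sigma_0=\kappa I$, and $\kappa_0=\kappa^2$.

In case (A), let $\mu_0$ and $S$ be the sample mean and covariance of these observations, and put $a=(1-\sqrt y)^2/2$. Both $\bar{\mathbf y}\bar{\mathbf y}^T$ and the centered covariance of the $\mathbf y_k$ are dominated by their uncentered covariance. Proposition 4.1 thus gives $a\Sigma\preceq S\preceq4\Sigma$ and $|\bar{\mathbf y}|^2\le4$, with probability tending to one. Take $\Sigma_0=4S/a$ and $\kappa_0=16/a$.

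Condition on these observations. Apply Theorem 4.1 to the remaining $n_1$ vectors $\Sigma_0^{-1/2}(\mathbf x_k-\mu_0)$, with

$$\Theta=\{|\mathbf m|\le1,\ \kappa_0^{-1}I\preceq V\preceq I\},\qquad \varepsilon=\varepsilon_n/\kappa_0,\qquad \beta=1/n,\qquad \nu=1/\varepsilon_n.$$

This $\nu$ eventually bounds the fourth moment. Use $2N$ rules, written in the transformed coordinates: a Borel choice of the plug-in maximizer for each problem, and the constant rules $\mathbf b_j$. The maximizers exist because the feasible sets are nonempty and compact. The required sample size is $O(n\delta_n\varepsilon_n^{-6})=O(n\delta_n^{2/5})$, which is eventually below $n_1$.

Transform the estimator back. Both $\Sigma$ and $\hat\Sigma$ dominate $\Sigma_0/\kappa_0$. Let $\mathbf c$ be any multiple of some $\hat{\mathbf c}_j$ or $\mathbf b_j$, and put $v(\mathbf c)=\min\{\mathbf c^T\Sigma\mathbf c,\mathbf c^T\hat\Sigma\mathbf c\}$. Then (4.1) gives

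$$|\mathbf c^T(\hat\mu-\mu)|\le\varepsilon_n\sqrt{v(\mathbf c)},\qquad |\mathbf c^T(\hat\Sigma-\Sigma)\mathbf c|\le\varepsilon_nv(\mathbf c).$$

Taking $\mathbf c=\hat{\mathbf c}_j$ proves (a) and (b).

Taking $\mathbf c=\mathbf b_j^\circ$ shows that $(1-\varepsilon_n)\mathbf b_j^\circ$ is feasible for the plug-in problem. Therefore

$$\hat R_j\ge(1-\varepsilon_n)(\mathbf b_j^\circ)^T\hat\mu\ge(1-\varepsilon_n)(\mathbf b_j^\circ)^T\mu-\varepsilon_n\sigma_j.$$

Together with (a), this proves (c). ∎

### A.7 Proof of Theorem 5.1

Two independent vectors with random entries $\pm p^{-1/2}$ have inner product larger than $1/4$ in absolute value with probability at most $2e^{-p/32}$. Hence, for $N\le e^{p/64}$, there are unit vectors $\mathbf v_1,\dots,\mathbf v_N$ with $|\mathbf v_j^T\mathbf v_k|\le1/4$ for $j\ne k$. Put

$$\Sigma_j=\tfrac12I+6\varepsilon\,\mathbf v_j\mathbf v_j^T.$$

The Kullback–Leibler divergence of $N(0,\Sigma_j)$ from $N(0,I/2)$ is $\{12\varepsilon-\log(1+12\varepsilon)\}/2\le36\varepsilon^2$. By Fano's inequality, identifying $j$ with probability at least $3/4$ requires

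$$\frac34\le\frac{36n\varepsilon^2+\log2}{\log N}.$$

For $N\ge4$, this gives $n\ge(\log N)/(144\varepsilon^2)$.

For (a), use the constant rules $\mathbf v_k$. Under $\Sigma_j$, the true risk of $\mathbf v_j$ exceeds that of every other $\mathbf v_k$ by more than $2\varepsilon$. A successful estimator therefore identifies $j$.

For (b), take $N=\lfloor e^{p/64}\rfloor\ge4$. Under $\Sigma_j$, consider the constant rule $\mathbf v_j$ and the rule that selects a leading unit eigenvector $\mathbf e$ of $\hat\Sigma$. If the risk bound holds for both, then

$$\tfrac12+6\varepsilon(\mathbf e^T\mathbf v_j)^2\ge\mathbf e^T\hat\Sigma\mathbf e-\varepsilon\ge\mathbf v_j^T\hat\Sigma\mathbf v_j-\varepsilon\ge\tfrac12+4\varepsilon.$$

Thus $(\mathbf e^T\mathbf v_j)^2\ge2/3$. For $k\ne j$, we have $(\mathbf e^T\mathbf v_j)^2+(\mathbf e^T\mathbf v_k)^2\le5/4$, so $(\mathbf e^T\mathbf v_k)^2<2/3$. The estimator does not depend on the rules, so $\mathbf e$ identifies $j$ from the data alone. Since $\log N\ge p/128$, the result follows. ∎
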